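# Fractional Symmetries: The Exact Expressive Power of Lipschitz Equivariant Networks, with and without Positional Encoding

Claude

*Autonomous unpublished manuscript*

## Abstract

Weight sharing and spectral normalization are standard ways to make a neural network symmetric and certifiably robust, but the class of maps that can be approximated under both constraints has not been identified. We determine this class for a family of architectures that includes Deep Sets, group convolutions and invariant graph networks. A map is a limit of such networks if and only if it is nonexpansive under every *fractional* symmetry of the architecture. For graph networks of order $k$, the largest attainable output gap between two graphs is therefore exactly the degree-$k$ Sherali–Adams relaxation of their matching distance. On random $n$-vertex graphs, order 2 suffices for separation, yet order $\Theta(\log n)$ is necessary and sufficient to certify a constant fraction of the optimal radius, however deep and wide the network is. Positional encoding (PE) removes this obstruction, and the Frobenius norm that it needs is $\Theta(n)$.

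## 1 Introduction

Networks whose layers have spectral norm at most one are 1-Lipschitz by construction. They are used as critics in generative models (Miyato et al., 2018) and as classifiers whose margin certifies robustness (Tsuzuku et al., 2018). Anil et al. (2019) asked whether they can approximate every 1-Lipschitz function in the Euclidean norm. For dense layers, Goujon (2026) and Murari et al. (2026) recently showed that they can.

Networks for sets and graphs do not have dense layers: they share weights in order to respect permutations (Zaheer et al., 2017; Maron et al., 2019a). The dense results do not transfer, since averaging a dense network over all permutations of $n$ objects uses hidden layers indexed by $n!$ elements.

A related question is open in graph learning. The Weisfeiler–Leman (WL) hierarchy determines *whether* a graph network can separate two graphs, but not *by how much*. Morris et al. (2024) list the passage from combinatorial to geometric expressivity among the main challenges of the field.

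This work answers both questions for spectrally normalized networks with equivariant linear layers. We make three contributions.

First, we characterize the closure of these networks (Theorem 4.1). Every layer decreases a family of energies indexed by the doubly stochastic matrices that commute with the architecture. We prove that there is no other obstruction. Universality thus holds exactly when the architecture satisfies an analogue of Birkhoff's theorem.

Second, we identify the metric of order-$k$ graph networks with a Sherali–Adams linear program (Theorem 4.2), and we locate its transition on random graphs (Theorem 4.3). The certifiable fraction of the optimal radius tends to zero if $k/\log n\to0$ and to one if $k/\log n\to\infty$.

Finally, we quantify the effect of PE (Theorem 4.4). Without norm constraints, the size of a node identifier is irrelevant. Under spectral normalization, encodings of norm $o(n)$ leave the obstruction in place, while one encoding of norm $n$ removes it at order 2.

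## 2 Related Works

**Lipschitz Networks.** Anil et al. (2019) proved universality under $\ell_\infty$-type weight constraints, and Neumayer et al. (2023) compared activations under other norms. The Euclidean theorems of Goujon (2026) and Murari et al. (2026) are the closest results to ours. For feedforward ReLU and MaxMin networks, they are the case of Theorem 4.1 without weight sharing. Furuya et al. (2026) study approximation by Lipschitz Transformers, whose attention layers are outside our model.

**Expressivity of Graph Networks.** The separation power of invariant graph networks follows the WL hierarchy (Maron et al., 2019b; Geerts and Reutter, 2022), and node identifiers give universality (Loukas, 2020). Known metric results include Lipschitz upper bounds (Chuang and Jegelka, 2022), topological equivalences (Böker et al., 2023), and a bi-Lipschitz message-passing architecture (Sverdlov et al., 2024). We obtain an equality of metrics, with no constants depending on depth or graph size.

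**Relaxations of Isomorphism.** Tinhofer (1986) related color refinement to doubly stochastic matrices, and Atserias and Maneva (2013) related higher WL levels to the hierarchy of Sherali and Adams (1990). These results concern feasibility, which corresponds to distance zero. Worst-case gaps are known for specially constructed graphs (Cai et al., 1992; O'Donnell et al., 2014). Our gap holds for almost all pairs of graphs, although color refinement identifies almost every graph (Babai et al., 1980).

## 3 Preliminaries

### 3.1 Layers and Networks

Let $\Omega$ be a set of $N$ sites, such as tokens, pixels or tuples of vertices. A feature array $Z\in\mathbb R^{\Omega\times c}$ has one row $Z_\omega$ per site and $c$ channels. Arrays carry the Frobenius norm and inner product. Write $J=\mathbf 1\mathbf 1^\top$.

**Definition 3.1 (Layer Algebra).** A layer algebra is a linear space $\mathcal C\subseteq\mathbb R^{\Omega\times\Omega}$ that contains $I$ and $J$ and is closed under products and transposition. A *layer* is a map
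$$T(Z)=\sum_j M_jZW_j+b,$$
where $M_j\in\mathcal C$, the $W_j$ are real matrices, and the columns of $b$ lie in $\mathcal C\mathbf 1$. It is *normalized* if its linear part has operator norm at most one.

If $\mathcal C$ consists of all matrices commuting with a permutation group, the layers are exactly the equivariant affine maps.

A *normalized network* $\Phi$ alternates normalized layers with the entrywise ReLU. Its depth and channel numbers are arbitrary. A *scalar network* is $f=\mathbf 1^\top\Phi/\sqrt N$, where $\Phi$ is normalized and has one output channel.

### 3.2 Certified Robustness

Scalar networks are 1-Lipschitz. Hence, if $f\ge r$ on a class $K_+$ and $f\le -r$ on a class $K_-$, no perturbation of norm less than $r$ changes a prediction on either class. We then say that $f$ *certifies radius* $r$.

### 3.3 Fractional Symmetries

Let $\mathcal B$ be the algebra of matrices that commute with every element of $\mathcal C$.

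**Definition 3.2 (Fractional Symmetry and Energy).** The set $\mathcal P$ of fractional symmetries consists of the doubly stochastic matrices in $\mathcal B$. For $B\in\mathcal B$, put
$$E_B(Z,Z')=\sum_{\omega,\omega'}B_{\omega\omega'}\|Z_\omega-Z'_{\omega'}\|^2,
\qquad d_{\mathcal C}(Z,Z')=\min_{P\in\mathcal P}\sqrt{E_P(Z,Z')}.$$

The permutation matrices in $\mathcal P$ form the symmetry group $G$ of the architecture. For $g\in G$, we have $E_g(Z,Z')=\|Z-gZ'\|^2$.

## 4 Main Results

All proofs are given in Appendix B.

### 4.1 Closure of Normalized Networks

**Theorem 4.1 (Exact Closure).** Let $K\subset\mathbb R^{\Omega\times c}$ be compact. A map $F:K\to\mathbb R^{\Omega\times c'}$ is a uniform limit of normalized networks if and only if
$$E_P(F(X),F(Y))\le E_P(X,Y)\qquad\text{for all }X,Y\in K,\ P\in\mathcal P. \tag{1}$$
The same holds with the MaxMin activation, which sorts pairs of channels, in place of ReLU.

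Necessity follows from the first lemma.

**Lemma 4.1 (Monotonicity).** Inequality (1) holds for every normalized layer, and for every map that applies one 1-Lipschitz function to all rows.

For sufficiency, fix a finite set $S\subseteq K$. For a feature map $z$ on $S$, let $\mathsf E[z]$ denote the collection of numbers $E_B(z(X),z(Y))$, indexed by $B\in\mathcal B$ and $X,Y\in S$. A single layer can move between feature maps with the same energies.

**Lemma 4.2 (Equal Energies).** If $\mathsf E[z]=\mathsf E[z']$, then some normalized layer maps $z(X)$ to $z'(X)$ for every $X\in S$.

Next, let $\mathcal U$ be the set of functions on $S\times\Omega$ computed by one-channel networks *without* norm constraints. Two points of $S\times\Omega$ have the same *color* if every $u\in\mathcal U$ agrees on them. Write $\chi(X,\omega)$ for the color. Linear programming duality turns (1) into a nonnegative function of two colors.

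**Lemma 4.3 (Color Certificate).** If $F$ satisfies (1), there is a symmetric function $\Delta\ge0$ on pairs of colors, with $\Delta(a,a)=0$, such that for all $X,Y\in S$ and $B\in\mathcal B$,
$$E_B(X,Y)-E_B(F(X),F(Y))=\sum_{\omega,\omega'}B_{\omega\omega'}\,\Delta\big(\chi(X,\omega),\chi(Y,\omega')\big). \tag{2}$$

The last step executes this certificate. The network tags each site with a small code of its color. Each later ReLU removes a small multiple of $\Delta$ from the energy, and Lemma 4.2 restores the tag for reuse.

**Lemma 4.4 (Interpolation).** If $F$ satisfies (1) and $0<\theta<1$, some normalized network equals $\sqrt{1-\theta}\,F$ on $S$.

Theorem 4.1 has two general consequences.

**Corollary 4.1 (Optimal Certified Radius).** The function $d_{\mathcal C}$ is a pseudometric. On a compact set, the limits of scalar networks are exactly the functions that are 1-Lipschitz for $d_{\mathcal C}$. In particular,
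$$\sup_f|f(X)-f(Y)|=d_{\mathcal C}(X,Y),$$
and the supremum of the certifiable radii for compact classes is $\frac12d_{\mathcal C}(K_+,K_-)$.

**Corollary 4.2 (Universality Criterion).** Normalized networks approximate all $G$-equivariant 1-Lipschitz maps on compact sets, for all numbers of input and output channels, if and only if $\mathcal P=\operatorname{conv}G$.

### 4.2 Graph Networks without PE

For $2\le k\le n$, an invariant graph network of order $k$ has $\Omega=[n]^k$, and $\mathcal C$ consists of all matrices commuting with vertex permutations (Maron et al., 2019a). Tensors of lower order are stored on diagonals. In particular, the entry $A_{ii'}$ of a loopless adjacency matrix is placed at $(i,i',\dots,i')$, with zeros elsewhere.

Write $d_k$ for the resulting pseudometric. Unrestricted invariant 1-Lipschitz functions attain the matching distance
$$d_{\rm iso}(A,A')=\min_{\Pi}\|A-\Pi A'\Pi^\top\|,$$
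where $\Pi$ ranges over permutation matrices.

A *matching* is a set of pairs $(i,j)$ with distinct first entries and distinct second entries. We regard permutations as matchings of size $n$. The Sherali–Adams polytope $\mathrm{SA}_k$ consists of the functions $p\ge0$ on sets of at most $k$ pairs that vanish off matchings and satisfy
$$p(\emptyset)=1,\qquad \sum_{j'}p(\tau\cup\{(i,j')\})=p(\tau)=\sum_{i'}p(\tau\cup\{(i',j)\}) \tag{3}$$
for all $i,j$ and $|\tau|<k$.

**Theorem 4.2 (Metric of Graph Networks).** For scalar networks of order $k$,
$$\sup_f|f(A)-f(A')|^2=d_k(A,A')^2=\min_{p\in \mathrm{SA}_k}\sum_{i\ne i'}\sum_{j\ne j'}p(\{(i,j),(i',j')\})\,(A_{ii'}-A'_{jj'})^2 .$$
Moreover, $d_k\le d_n=d_{\rm iso}$.

Thus one linear program of size $n^{O(k)}$ gives the best margin over all depths and widths. We now estimate it on typical inputs.

**Theorem 4.3 (Threshold on Random Graphs).** Let $n\ge3$ and $2\le k\le n$. Let $A,A'$ be independent $G(n,1/2)$ graphs. With probability at least $1-2n^{-2}$,
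$$\Big(\frac12-\sqrt{\frac{6\log n}{k}}\Big)n(n-1)\ \le\ d_k(A,A')^2\ \le\ 2000\,n^2\Big(\frac{\log n}{n}\Big)^{1/(2k)}, \tag{4}$$
and
$$d_k(A,A')^2\le 2^{k^2+1}400^k\,n^{3/2}\sqrt{\log n}. \tag{5}$$
Consequently, $d_k/d_{\rm iso}$ tends in probability to $0$ if $k/\log n\to0$, and to $1$ if $k/\log n\to\infty$.

By (5), every fixed order loses a factor of at least $n^{1/4-o(1)}$ in the certified radius.

The upper bounds use only one property of random graphs. Put $\xi=\sqrt{\log n/n}$ and $\gamma=400^k\xi$. Call a graph *typical* if, for all $T'\subseteq T$ with $|T|<k$, the number of vertices outside $T$ whose neighborhood in $T$ is $T'$ lies within $2k\xi n$ of $2^{-|T|}n$.

For a matching $\tau$, let $m(\tau)=2^{\binom{|\tau|}2}$ if $\tau$ is an isomorphism between induced subgraphs of $A$ and $A'$, and let $m(\tau)=0$ otherwise. Define
$$w(\tau)=\sum_{\sigma\subseteq\tau}m(\sigma),\qquad \varphi(\tau)=\sum_{\sigma\subseteq\tau}(-1)^{|\tau\setminus\sigma|}m(\sigma).$$

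After normalization, $m$ nearly satisfies (3). A bound that is independent of depth requires an exact solution, so we correct it. Call a function on matchings *balanced* if it sums to zero whenever one entry of one pair ranges over all admissible values and the other entries are fixed.

**Lemma 4.5 (Balanced Correction).** Suppose $A,A'$ are typical and $\gamma\le1$. There is a balanced function $\tilde\varphi$ on matchings of size at most $k$, with $\tilde\varphi(\emptyset)=1$ and
$$|\tilde\varphi-\varphi|\le 8k\,32^k\xi\,w .$$

We use $\tilde\varphi$ to build a signed density on permutations, in the spirit of pseudo-calibration (Barak et al., 2016).

**Lemma 4.6 (Local Marginals).** Under the same conditions, let $0\le\delta\le1/2$. For a uniformly random permutation $\pi$, put
$$\lambda(\pi)=\sum_{\sigma\subseteq\pi,\ |\sigma|\le k}(1-\delta)^{|\sigma|}\tilde\varphi(\sigma),\qquad \ell(\tau)=\mathbb E[\lambda(\pi)\mid\pi\supseteq\tau].$$
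Then $\ell(\emptyset)=1$. For $|\tau|\le k$, with the convention $0^0=1$,
$$\Big|\ell(\tau)-\sum_{\sigma\subseteq\tau}(1-\delta)^{|\sigma|}\delta^{|\tau\setminus\sigma|}m(\sigma)\Big|\le\gamma\,w(\tau). \tag{6}$$

### 4.3 Graph Networks with PE

With PE, the network receives $XW+V$, where $\|W\|_{\rm op}\le1$. The encoding $V$ may be fixed, trained, or computed from $X$. Appending $V$ as extra channels is a special case.

**Theorem 4.4 (Required Norm of PE).**

1. For every layer algebra, every scalar network $f$, and all $\|V\|,\|V'\|\le R$,
$$|f(XW+V)-f(YW+V')|\le d_{\mathcal C}(X,Y)+2R .$$
2. There is a fixed node encoding $V$ with $\|V\|=n$ such that order-2 scalar networks with input $(A,V)$ approximate every 1-Lipschitz function of unweighted graphs $A$.

By Theorem 4.3, networks of order $o(\log n)$ therefore need $R=\Omega(n)$ to obtain a constant fraction of the optimal margin on random graphs. By the second part, $R=n$ suffices to approach the full margin.

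## 5 Examples

**Deep Sets.** Here $\mathcal C=\operatorname{span}\{I,J\}$, so $\mathcal P$ is the set of all doubly stochastic matrices. By Birkhoff's theorem and Corollary 4.2, normalized Deep Sets approximate every permutation-equivariant 1-Lipschitz map. No PE is needed.

**Group Convolutions.** Let $\Omega$ be a finite group and let $\mathcal C$ be its convolution operators. Then $\mathcal B$ is spanned by the translation matrices. These have disjoint supports, so $\mathcal P$ is their convex hull and universality holds.

**Filters on a Fixed Graph.** Let $\mathcal C$ be generated by $I$, $J$ and an adjacency matrix $A$, and let the inputs be node features. Then $\mathcal P$ consists of the doubly stochastic $P$ with $PA=AP$. Universality holds exactly when the graph is *compact* in the sense of Tinhofer (1986). It fails for every regular graph that is not vertex-transitive, because $J/N\in\mathcal P\setminus\operatorname{conv}G$.

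## 6 Conclusion

Fractional symmetries determine what spectrally normalized equivariant networks can approximate. They impose no extra restriction for sets or group convolutions. For graphs, they produce the Sherali–Adams hierarchy, and they separate the order needed for distinguishing random graphs from the order needed for certifying them.

Three questions remain. First, our positive results give no efficient bounds on depth or width. Second, we have not determined the exact growth of $d_k$ on random graphs at fixed $k$. Finally, layers that multiply features at different sites, such as attention, are not covered and may lead to other relaxations.

## Appendix A. Useful Lemmas

The first three lemmas are classical.

**Lemma A.1 (Double Commutant).** A real matrix algebra that contains $I$ and is closed under transposition equals the commutant of its commutant. The orthogonal complement of any subspace invariant under such an algebra is also invariant.

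**Lemma A.2 (Farkas).** Let $\mathcal B$ be a linear space of matrices. If $\langle C,B\rangle\ge0$ for all entrywise nonnegative $B\in\mathcal B$, then $C-D\in\mathcal B^\perp$ for some entrywise nonnegative $D$.

**Lemma A.3 (Hoeffding).** A sum of $q$ independent Bernoulli variables exceeds its mean by $t$ with probability at most $e^{-2t^2/q}$. The same bound holds for the lower tail.

**Lemma A.4 (Energy Identities).** Every $B\in\mathcal B$ has all row and column sums equal to one number $\beta(B)$, and
$$E_B(Z,Z')=\beta(B)\big(\|Z\|^2+\|Z'\|^2\big)-2\langle Z,BZ'\rangle. \tag{7}$$
Adding the same layer bias to $Z$ and $Z'$ does not change $E_B$. A linear map is the linear part of a layer exactly when it commutes with left multiplication by every $B\in\mathcal B$.

*Proof.* The equation $BJ=JB$ says that every row sum equals every column sum, which gives (7). For $M\in\mathcal C$, we have $BM\mathbf 1=MB\mathbf 1=\beta(B)M\mathbf 1$, and likewise for $B^\top$. Hence the bias terms cancel in (7). The last claim is Lemma A.1, applied to the block that maps each input channel to each output channel. ∎

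## Appendix B. Proofs

### B.1 Proof of Lemmas in Section 4.1

**Proof of Lemma 4.1.** The claim for maps of rows is immediate because $P\ge0$.

For a layer $T$, we may ignore the bias. The maps $T$ and $T^*$ commute with left multiplication by $\mathcal B$. Hence so does $T'=(I-T^*T)^{1/2}$. Since $T^*T+T'^2=I$, equation (7) gives
$$E_P(Z,Z')=E_P(TZ,TZ')+E_P(T'Z,T'Z').$$
The last term is nonnegative. ∎

**Proof of Lemma 4.2.** Let $Q$ be the orthogonal projection onto $\mathcal C\mathbf 1$. This subspace is $\mathcal C$-invariant and contains $\mathbf 1$, so $Q\in\mathcal B$ and $\beta(Q)=1$.

Fix $X_0\in S$. Subtract the bias $Qz(X_0)$ from $z$, and subtract $Qz'(X_0)$ from $z'$. The energies are unchanged, and now
$$E_Q(z(X),z(X_0))=\|z(X)\|^2+\|z(X_0)\|^2,$$
with the same identity for $z'$. Taking $X=X_0$ first, we obtain $\|z(X)\|=\|z'(X)\|$ for all $X$. Equation (7) then gives
$$\langle z(X),Bz(Y)\rangle=\langle z'(X),Bz'(Y)\rangle\qquad(B\in\mathcal B).$$

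Since $\mathcal B$ is closed under products and transposition, the rule
$$\sum_XB_Xz(X)\longmapsto\sum_XB_Xz'(X),\qquad B_X\in\mathcal B,$$
defines an isometry on a $\mathcal B$-invariant subspace. Extend it by zero on the orthogonal complement. The extension has norm at most one and commutes with $\mathcal B$. Restoring the biases gives the required layer. ∎

**Proof of Lemma 4.3.** We proceed in three steps.

*(i) The space $\mathcal U$.* On the finite set $S$, a channel can pass through a ReLU unchanged: add a large constant before it and subtract that constant afterwards. Networks can therefore be padded to equal depth and run in parallel.

It follows that $\mathcal U$ is a vector space containing the constants and the input channels. It is closed under $u\mapsto u_+$ and under $u\mapsto Mu$ for $M\in\mathcal C$. A generic element takes distinct values on distinct colors. Composing it with piecewise linear functions shows that $\mathcal U$ consists of *all* functions of the color.

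*(ii) Colors give fractional symmetries.* This step adapts the construction of fractional isomorphisms from color refinement (Tinhofer, 1986).

Write $X\sim Y$ if some color occurs in both $X$ and $Y$. For a color $a$ with indicator $\mathbb 1_a$, the function $J\mathbb 1_a\in\mathcal U$ counts the sites of color $a$. Thus $X\sim Y$ implies that each color $a$ has the same multiplicity $n_a$ in both. In particular, $\sim$ is an equivalence relation.

For $X\sim Y$, set $P^{XY}_{\omega\omega'}=1/n_a$ if $\chi(X,\omega)=\chi(Y,\omega')=a$, and set the other entries to zero. This matrix is doubly stochastic. It sends $u(Y)$ to $u(X)$ for $u\in\mathcal U$, and it vanishes on the orthogonal complement of $\mathcal U_Y=\{u(Y):u\in\mathcal U\}$.

Both $\mathcal U_Y$ and its complement are $\mathcal C$-invariant. For $M\in\mathcal C$,
$$P^{XY}Mu(Y)=(Mu)(X)=MP^{XY}u(Y).$$
Hence $P^{XY}\in\mathcal P$. Since the input channels depend only on color, $E_{P^{XY}}(X,Y)=0$. By (1), the row $F(X)_\omega$ also depends only on $\chi(X,\omega)$.

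*(iii) Duality.* The matrix
$$C^{XY}_{\omega\omega'}=\|X_\omega-Y_{\omega'}\|^2-\|F(X)_\omega-F(Y)_{\omega'}\|^2$$
therefore depends only on the two colors.

For each ordered pair of $\sim$-classes, choose representatives $X,Y$. Every nonnegative element of $\mathcal B$ is a nonnegative multiple of an element of $\mathcal P$. So (1) and Lemma A.2 give $D\ge0$ with $C^{XY}-D\in\mathcal B^\perp$. Define $\Delta(a,b)$ as the average of $D$ over the rows of color $a$ and the columns of color $b$.

The space $\mathcal B^\perp$ is closed under multiplication by $\mathcal B$ on either side. For $X'\sim X$ and $Y'\sim Y$, multiply $C^{XY}-D$ by $P^{X'X}$ on the left and by $P^{YY'}$ on the right. The result is
$$C^{X'Y'}-\big[\Delta(\chi(X',\omega),\chi(Y',\omega'))\big]_{\omega,\omega'}\in\mathcal B^\perp,$$
which is (2).

Since $\mathcal B^\perp$ is closed under transposition, we may replace $\Delta$ by its symmetrization. Finally, (2) with $Y=X$ and $B=I$ forces $\Delta(a,a)=0$. ∎

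**Proof of Lemma 4.4.** Order the colors and let $\kappa>0$. Define a feature map $u$ with one channel for each pair $a<b$:
$$u^{ab}=\sqrt{\Delta(a,b)/2}\,\big(\kappa\,\mathbb 1_a-\kappa^{-1}\mathbb 1_b\big).$$
Write $u=u_+-u_-$. For real $s,t$,
$$(s-t)^2=(s_+-t_+)^2+(s_--t_-)^2+2(s_+t_-+s_-t_+).$$
At two sites with colors $a,b$, the last term sums over the channels of $u$ to $\Delta(a,b)$. Therefore (2) becomes
$$\mathsf E[X]+\mathsf E[u_-]+\mathsf E[u_+]=\mathsf E[F]+\mathsf E[u], \tag{8}$$
where $\mathsf E[X]$ refers to the identity feature map.

For $s=0,\dots,L$, define the concatenated features
$$z_s=\sqrt{1-\theta}\,\Big(\sqrt{1-\tfrac sL}\,X,\ \sqrt{1-\tfrac sL}\,u_-,\ \sqrt{\tfrac sL}\,F,\ \tfrac1{\sqrt L}\,u\Big).$$
Interpolating between configurations in orthogonal coordinates is the classical leapfrog construction (see Bezdek and Connelly, 2002).

We first compute $z_0$. The array $U$ of all color indicators is computed by an unconstrained network. Split the input isometrically as $(\sqrt{1-\theta}X,\sqrt\theta X)$. By positive homogeneity of ReLU, rescaling the weights and biases of that network gives a normalized network computing $(\sqrt{1-\theta}X,\alpha U)$ on $S$, for some $\alpha>0$.

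The last three blocks of $z_0$ equal $UW$ for a matrix $W$. Choose $\kappa$ large, and then $L$ large, so that $\|W\|_{\rm op}\le\alpha$. One normalized layer now produces $z_0$.

Given $z_s$, apply ReLU to its last block and pass the other blocks unchanged. By (8), the resulting feature map has the same energies as $z_{s+1}$. Lemma 4.2 maps it to $z_{s+1}$. After $L$ steps, output the third block. ∎

### B.2 Proof of Theorem 4.1 and Its Corollaries

**Proof of Theorem 4.1.** Inequality (1) is preserved by composition and limits, so Lemma 4.1 proves necessity for both activations.

Conversely, (1) with $P=I$ shows that $F$ is 1-Lipschitz. Apply Lemma 4.4 to an $\varepsilon$-net of $K$. The error on $K$ is at most $2\varepsilon+\theta\max_K\|F\|$, which can be made arbitrarily small.

MaxMin simulates ReLU by pairing each channel with a zero channel and discarding the minimum. ∎

**Proof of Corollary 4.1.** The set $\mathcal P$ contains $I$ and is closed under products and transposition. Minkowski's inequality with weights $P_{\omega\omega'}P'_{\omega'\omega''}$ gives
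$$\sqrt{E_{PP'}(X,Z)}\le\sqrt{E_P(X,Y)}+\sqrt{E_{P'}(Y,Z)}.$$
Thus $d_{\mathcal C}$ is a pseudometric.

For $F=\mathbf 1f/\sqrt N$, the left side of (1) equals $|f(X)-f(Y)|^2$. Since $J/N$ is a normalized layer, the characterization follows from Theorem 4.1. The two suprema are approached by approximating $d_{\mathcal C}(\cdot,Y)$ and $d_{\mathcal C}(\cdot,K_-)-\frac12d_{\mathcal C}(K_+,K_-)$, respectively. ∎

**Proof of Corollary 4.2.** An equivariant 1-Lipschitz map satisfies (1) for $P\in G$. By linearity in $P$, it satisfies (1) on $\operatorname{conv}G$.

Conversely, let $P\in\mathcal P\setminus\operatorname{conv}G$. Choose $X\in\mathbb R^{\Omega\times\Omega}$ with $\langle X,P\rangle>\max_{g\in G}\langle X,g\rangle$. The function $h(Z)=\min_{g\in G}\|Z-g\|$ is invariant and 1-Lipschitz, and $h(I)=0$. By (7), $h(X)^2>E_P(X,I)$. Hence $\mathbf 1h/\sqrt N$ violates (1). ∎

### B.3 Proof of Theorem 4.2

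By Lemma A.1, $\mathcal B$ is spanned by the matrices $\rho(\pi)_{\mathbf i\mathbf j}=\mathbb 1[\pi(\mathbf i)=\mathbf j]$. If $P=\sum_\pi\lambda_\pi\rho(\pi)\in\mathcal P$, put
$$p(\tau)=\sum_{\pi\supseteq\tau}\lambda_\pi .$$
For $1\le|\tau|\le k$, these numbers are entries of $P$, so $p\in\mathrm{SA}_k$. By linearity, $E_P(A,A')$ is the objective in the theorem.

Conversely, let $p\in\mathrm{SA}_k$. For $0\le a\le k$, define the doubly stochastic matrix
$$P^{(a)}_{\mathbf i\mathbf j}=p(\{(i_1,j_1),\dots,(i_a,j_a)\}).$$
We must show that $P^{(k)}$ commutes with $\mathcal C$.

For $\psi:[a]\to[b]$, define $\Gamma_\psi:\mathbb R^{[n]^a}\to\mathbb R^{[n]^b}$ by $(\Gamma_\psi v)(\mathbf i)=v(\mathbf i\circ\psi)$. Since $p$ vanishes off matchings, summing out indices with (3) gives
$$P^{(b)}\Gamma_\psi=\Gamma_\psi P^{(a)},\qquad \Gamma_\psi^\top P^{(b)}=P^{(a)}\Gamma_\psi^\top\qquad(a,b\le k). \tag{9}$$

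The entries of a matrix in $\mathcal C$ depend only on the equality pattern of their $2k$ indices. So $\mathcal C$ is spanned by the matrices that indicate that these indices are constant on each block of a given partition.

Each such matrix acts in four steps. It restricts to a diagonal, sums out the blocks containing only input indices, broadcasts over the blocks containing only output indices, and places the result on a diagonal. Each step is a map $\Gamma_\psi$ or $\Gamma_\psi^\top$ between orders at most $k$. Hence (9) gives $P^{(k)}\in\mathcal P$.

Corollary 4.1 now proves the displayed equalities. Every permutation is feasible, so $d_k\le d_{\rm iso}$. For $k=n$, the coefficients $\lambda_\pi=p(\pi)$ are nonnegative, so $d_n=d_{\rm iso}$. ∎

### B.4 Proof of Lemmas in Section 4.2

The assumption $\gamma\le1$ implies $n\ge400^{2k}$. Adding one pair to a matching $\sigma$ multiplies $m(\sigma)$ by at most $2^{|\sigma|}$. Consequently,
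$$w(\sigma)\le w(\tau)\le2^{k|\tau\setminus\sigma|}w(\sigma)\qquad(\sigma\subseteq\tau,\ |\tau|\le k). \tag{10}$$

**Proof of Lemma 4.5.** Fix $1\le v\le k$, and represent a matching of size $v$ by two injective $v$-tuples. Use the norm $\|h\|_w=\max|h|/w$.

For $s=1,\dots,2v$, let $\mathsf R_s$ average over the $n'=n-v+1$ admissible values of the $s$-th entry. Each $\mathsf R_s$ is idempotent. Put
$$\partial h=\max_s\|\mathsf R_sh\|_w .$$
A function is balanced exactly when $\partial h=0$.

*(i) Initial estimates.* Suppose $\mathsf R_s$ acts on the pair $e$, and let $\sigma\ni e$ be a submatching. Given that $\sigma\setminus e$ is an isomorphism, $\sigma$ is one exactly when the resampled vertex has a prescribed neighborhood among $|\sigma|-1$ vertices.

By typicality, the number of admissible such vertices is within $2k\xi n+k$ of $2^{1-|\sigma|}n$. Therefore
$$|\mathsf R_s m(\sigma)-m(\sigma\setminus e)|\le\eta\, m(\sigma\setminus e),\qquad \eta=4k2^k\xi\le1 .$$
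Pairing each $\sigma\ni e$ with $\sigma\setminus e$ gives $\mathsf R_sw\le3w$ and $|\mathsf R_s\varphi|\le\eta w$. Thus
$$\|\mathsf R_sh\|_w\le3\|h\|_w,\qquad \partial\varphi\le\eta. \tag{11}$$

*(ii) Approximate commutation.* Operators acting on different tuples commute. For two entries $s,t$ of the same tuple, let $\mathsf S$ exchange them, and let $\Sigma$ sum over both. Then
$$n'^2\mathsf R_s\mathsf R_t=\Sigma-n'\mathsf S\mathsf R_t,$$
because the left side omits exactly the terms in which entry $s$ takes the old value of entry $t$. Hence
$$[\mathsf R_s,\mathsf R_t]=\frac1{n'}\mathsf S(\mathsf R_s-\mathsf R_t).$$
By (10), $\mathsf S$ has norm at most $4^k$. Therefore
$$\|[\mathsf R_s,\mathsf R_t]h\|_w\le\frac{2\cdot4^k}{n'}\,\partial h. \tag{12}$$

*(iii) Iteration.* Define one sweep by $h_0=h$ and $h_s=(I-\mathsf R_s)h_{s-1}$ for $s\le2v$. By (11),
$$\partial h_s\le4^s\partial h,\qquad \|h_{2v}-h\|_w\le16^k\partial h .$$
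We have $\mathsf R_th_t=0$. For $s>t$,
$$\mathsf R_th_s=(I-\mathsf R_s)\mathsf R_th_{s-1}-[\mathsf R_t,\mathsf R_s]h_{s-1}.$$
Using (11) and (12) in this recursion gives
$$\partial h_{2v}\le 2v\cdot\frac{2\cdot4^k}{n'}\cdot4^{2v-1}\,\partial h\le\frac{2k\,64^k}{n}\,\partial h\le\frac12\,\partial h .$$

Repeated sweeps starting from $\varphi$ therefore converge to a balanced function within distance $2\cdot16^k\eta=8k\,32^k\xi$ of $\varphi$. Average it over simultaneous reorderings of the two tuples. This preserves balance and the bound, and it gives a function of the matching alone. ∎

**Proof of Lemma 4.6.** Split a submatching of $\pi\supseteq\tau$ into a part $\sigma\subseteq\tau$ and $r$ further pairs. Writing $(x)_r$ for the falling factorial,
$$\ell(\tau)=\sum_{\sigma\subseteq\tau}\ \sum_{r=0}^{k-|\sigma|}\frac{(1-\delta)^{|\sigma|+r}}{r!\,(n-|\tau|)_r}\sum_{\mathbf i,\mathbf j}\tilde\varphi\big(\sigma\cup(\mathbf i,\mathbf j)\big). \tag{13}$$
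Here $\mathbf i,\mathbf j$ are injective $r$-tuples outside the domain and range of $\tau$, respectively.

By balance, summing one entry of $\mathbf i$ outside the domain of $\tau$ gives the negative of summing it inside the domain of $\tau\setminus\sigma$. The analogous statement holds for $\mathbf j$ and the range. Apply this to all $2r$ entries in turn. The inner sum in (13) then ranges over injective tuples inside the domain and range of $\tau\setminus\sigma$.

For $\tau=\emptyset$, all terms with $r\ge1$ now vanish, so $\ell(\emptyset)=1$.

In general, the new inner sum has at most $k^{2r}$ terms. By Lemma 4.5, $|\tilde\varphi|\le2w$, so (10) bounds each term by $2\cdot2^{kr}w(\tau)$. The total contribution of $r\ge1$ is thus at most
$$2^{k+1}w(\tau)\sum_{r\ge1}\Big(\frac{2k^22^k}{n}\Big)^r\le\frac{8k^24^k}{n}\,w(\tau).$$

In the terms with $r=0$, replacing $\tilde\varphi$ by $\varphi$ costs at most $8k\,64^k\xi\,w(\tau)$. The binomial theorem gives
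$$\sum_{\sigma\subseteq\tau}(1-\delta)^{|\sigma|}\varphi(\sigma)=\sum_{\sigma\subseteq\tau}(1-\delta)^{|\sigma|}\delta^{|\tau\setminus\sigma|}m(\sigma).$$
The two errors total at most $16k\,64^k\xi\,w(\tau)\le\gamma w(\tau)$, since $k\ge2$. ∎

### B.5 Proof of Theorem 4.3

**Typicality.** There are at most $n^{2k}$ pairs $T'\subseteq T$ with $|T|<k$. Each corresponding count has mean within $k$ of $2^{-|T|}n$. By Lemma A.3, it deviates from its mean by more than $k\xi n$ with probability at most $2n^{-2k^2}$. Thus each graph is typical with probability at least $1-2n^{-4}$.

**Upper bound in (4).** Put $\delta=\gamma^{1/k}=400\,\xi^{1/k}$. If $\delta>1/2$, the bound follows from $d_k^2\le n^2$.

Otherwise, the main term in (6) is at least $\delta^kw(\tau)=\gamma w(\tau)$, so $\ell(\tau)\ge0$. The numbers
$$p(\tau)=\frac1{n!}\sum_{\pi\supseteq\tau}\lambda(\pi)=\frac{\ell(\tau)}{(n)_{|\tau|}}$$
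therefore define an element of $\mathrm{SA}_k$.

Suppose that $|\tau|=2$ and that $\tau$ matches an edge with a non-edge. Then $m(\tau)=0$ and $w(\tau)=3$, so (6) gives
$$\ell(\tau)\le2\delta+3\gamma\le5\delta .$$
By Theorem 4.2, $d_k^2\le5\delta n^2$, as claimed.

**The bound (5).** We may assume $\gamma\le1$, since the bound is otherwise trivial. Take $\delta=0$ and put $\gamma'=2^{k^2}\gamma$. By (6) and (10), $|\ell(\tau)-m(\tau)|\le\gamma'$.

The density $(\lambda+\gamma')/(1+\gamma')$ has mean one and nonnegative conditional means for $|\tau|\le k$. On a mismatched $\tau$ of size two, its conditional mean is at most $2\gamma'$. Hence $d_k^2\le2\gamma'n^2$, which is (5).

**Lower bound in (4).** Put $\varepsilon=\sqrt{6\log n/k}$. For a fixed matching of size $k$, the $\binom k2$ mismatch indicators are independent fair bits. Their mean is below $1/2-\varepsilon$ with probability at most $e^{-\varepsilon^2k^2/2}=n^{-3k}$.

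There are at most $n^{2k}$ such matchings. So, with probability at least $1-n^{-k}$, all of them have mismatch fraction at least $1/2-\varepsilon$.

For each $k$-set of vertices, any $p\in\mathrm{SA}_k$ is a probability distribution on the matchings with that domain, and its marginals are given by $p$. Averaging over the $k$-sets shows that the objective is at least $(1/2-\varepsilon)n(n-1)$.

**The threshold.** The total failure probability is at most $4n^{-4}+n^{-k}\le2n^{-2}$. The lower bound at $k=n$, together with $d_{\rm iso}\le\|A-A'\|$, shows that $d_{\rm iso}^2/n^2\to1/2$ in probability. Both limits now follow from (4). ∎

### B.6 Proof of Theorem 4.4

Let $P$ attain $d_{\mathcal C}(X,Y)$. Minkowski's inequality gives
$$\sqrt{E_P(XW+V,YW+V')}\le\sqrt{E_P(XW,YW)}+\|V\|+\|V'\|.$$
Lemma 4.1 and Corollary 4.1 then prove the first part.

For the second part, take $k=2$. Let $V$ have $n$ channels, with $V_{(i,i)}=\sqrt n\,e_i$ and zeros elsewhere. Then $\|V\|=n$.

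Given $P\in\mathcal P$, let $p$ be as in Appendix B.3, and put $q_i=1-p(\{(i,i)\})$. Then
$$E_P(V,V)=2n\sum_iq_i .$$
For $i\ne i'$, the union bound gives $p(\{(i,i),(i',i')\})\ge1-q_i-q_{i'}$. Since the graphs are unweighted,
$$E_P(A,A')\ge\|A-A'\|^2-2(n-1)\sum_iq_i .$$
Adding the two displays yields $d_{\mathcal C}((A,V),(A',V))\ge\|A-A'\|$. Every 1-Lipschitz function of $A$ is therefore 1-Lipschitz for $d_{\mathcal C}$ on the encoded inputs, and Corollary 4.1 applies. ∎
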